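# Single index regression with singular and discretized regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the coefficients of a single index model can be estimated at the rate $n^{-1/2}$ if no regressor has a density. The data are i.i.d., the regressors are bounded, and the link has $p\ge2$ derivatives with a known bound. Efficiency and impossibility statements are for Gaussian errors.

For any regressor distribution and almost every coefficient vector, identified coefficients are root-$n$ estimable exactly when the information matrix has full rank. A single estimator is then asymptotically normal and efficient.

The critical dimension of the regressors is one. If their distribution gives no mass to hyperplanes or to sets of Hausdorff dimension at most one, identification and full rank hold for almost every coefficient vector and every link whose derivative is not almost surely zero. This follows from a theorem on sections of measures, which we derive from Ren's radial projection theorem. If the support is covered by $O(t^{-s})$ balls of radius $t$ with $s<1$, then for almost every coefficient vector no rate faster than $n^{-p/(2p+1-s)}$ is possible. Examples attain this rate for $1/2\le s<1$.

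When Ahlfors regular regressors of the first kind are rounded so that they take only $N$ values, the threshold is $N\asymp n^{1/(2p)}$. For most coefficient vectors the normal limit is unchanged above it, and root-$n$ estimation is impossible below it.

## 1 Introduction

This paper extends root-$n$ inference in the single index model

$$
Y=g(\theta^\top X)+u,\qquad E(u|X)=0, \tag{1}
$$

to regressors $X\in\mathbb R^q$, $q\ge2$, with a singular or discrete distribution. The unit vector $\theta$ and the link $g$ are both unknown.

Schafgans and Zinde-Walsh (2026) point out that singular distributions are common in economics, where they come from factor structures, mass points, fractals and discretization. They show that the Nadaraya–Watson estimator of the conditional mean remains asymptotically normal for such regressors, and that a lower dimension makes it converge faster. They also observe that applied work often avoids singularity by assuming a continuous regressor and an index structure. Index coefficients measure relative marginal effects, so they are often the quantities of main interest. We ask what singularity does to them.

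The standard theory does not answer this question. Ichimura (1993), Härdle et al. (1993), Kuchibhotla and Patra (2020) and Kuchibhotla et al. (2023) assume a density for the index $\theta^\top X$, together with smoothness of that density or of $E(X|\theta^\top X)$. Hristache et al. (2001) work with fixed design points, but assume that the local design matrices used by their algorithm are well conditioned. If $X$ takes finitely many values, $\theta$ is generally not identified (Horowitz, 2009, Chapter 2), and the literature turns to set estimation (see Khan et al., 2023, for discrete response).

We first construct an estimator that needs no density. For every regressor distribution and almost every $\theta$, it is root-$n$ asymptotically normal whenever $\theta$ is identified and the information matrix has rank $q-1$. With Gaussian errors it attains the bound of Newey and Stoker (1993), and the rank condition is necessary.

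We then show that these conditions are governed by the dimension of the regressors, with critical value one for every $q$. Suppose that the distribution of $X$ vanishes on hyperplanes and on sets of Hausdorff dimension at most one. Then identification and full rank hold for almost every $\theta$, for all links with $g'(\theta^\top X)$ not almost surely zero. Two independent Cantor variables qualify. So does a nonlinear two-factor structure that is analytic, has rank two and lies in no hyperplane.

Below dimension one the information vanishes for almost every $\theta$. If the support has covering exponent $s<1$, the error cannot be of smaller order than $n^{-p/(2p+1-s)}$, and this bound is attained by examples for $s\ge1/2$. Thus the dimension reduction that speeds up estimation of the conditional mean slows down estimation of the coefficients.

Our results also cover regressors that are all discrete. Round an Ahlfors regular vector of dimension above one, with no mass on hyperplanes, so that it takes $N_n$ values. For most $\theta$ the rounding has no effect on the limit distribution if $N_n/n^{1/(2p)}\to\infty$. If $N_n/n^{1/(2p)}\to0$, no distribution on $N_n$ points permits root-$n$ estimation, again for most $\theta$. With a twice differentiable link the threshold is $n^{1/4}$ values of the whole regressor vector.

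The main technical result is a counterpart for measures of the Bertini theorem of algebraic geometry. If a measure vanishes on hyperplanes and on sets of dimension at most $k$, then almost every section by a plane of codimension $k$ vanishes on all hyperplanes of that plane. The closest earlier result is Corollary 1.2 of Ren (2023), which addresses Conjecture 1.10 of Orponen et al. (2024). It treats two-dimensional sections, requires an upper bound on the dimension of the support, passes to restrictions of the measures, and excludes only full mass on a line. For measures that vanish on hyperplanes we remove these limitations.

Our proof of this result uses Ren's radial projection theorem, which we cite from his preprint. Induction by radial projection was used for a different problem by Bright et al. (2025).

The paper is organized as follows. Section 2 gives the assumptions and the estimator. Section 3 establishes asymptotic normality. Section 4 relates the rate to the dimension, and Section 5 treats discretized regressors. Appendix A contains the results on measures and Appendix B the statistical proofs.

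## 2 The set-up and assumptions

This section states the assumptions and defines the estimator and the classes of measures. Let $\mathbb S$ be the unit sphere in $\mathbb R^q$ and $\omega$ its uniform probability measure. "Almost every $\theta$" refers to $\omega$. The Moore–Penrose inverse of $M$ is $M^+$. Positive constants $c,C$ may change from line to line.

### 2.1 The model

**Assumption 1** [Data generating process]

(a) For each $n$ the observations $(Y_i,X_i)$, $i=1,\dots,n$, are i.i.d. from (1). The distribution $P_n$ of $X_i$ is supported in the closed unit ball. Until Section 5, $P_n=P_X$ does not depend on $n$.

(b) The distribution of $u$ given $X=x$ does not depend on $n$. Its variance $\sigma^2(x)$ is positive and continuous on the ball, and $\sup_xE(|u|^{2+\zeta}|X=x)<\infty$ for some $\zeta>0$.

The errors are called *Gaussian* if $u\sim N(0,\sigma^2)$ independently of $X$.

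For $\gamma:\mathbb R\to\mathbb R$ with a Lipschitz derivative of order $p-1$, put $\|\gamma\|_{(p)}=\max_{0\le j\le p}\|\gamma^{(j)}\|_\infty$.

**Assumption 2** [Link] An integer $p\ge2$ and a constant $L$ are known. The links in the model are $\mathcal G=\{\gamma:\|\gamma\|_{(p)}\le L\}$, and $\|g\|_{(p)}<L$.

Both assumptions are maintained throughout. The bandwidth is always

$$h=n^{-1/(2p)}.$$

For $X\sim P_X$ and $T=\theta^\top X$ define

$$
\psi=g'(T)\{X-E(X|T)\},\qquad I=E[\psi\psi^\top],\qquad V=I^+E[\sigma^2(X)\psi\psi^\top]I^+ .
$$

Since $I\theta=0$, full rank of the information matrix $I$ means rank $q-1$.

We call $\theta$ *identified* if $\gamma(\vartheta^\top X)=g(\theta^\top X)$ $P_X$-a.s., with $(\vartheta,\gamma)\in\mathbb S\times\mathcal G$, implies $\vartheta=\pm\theta$. The pair $(\theta,g)$ is *nondegenerate* if $\theta$ is identified and $I$ has rank $q-1$.

**Definition 1.** A *local sequence* at $(\theta,g)$ is a sequence $(\theta_n,g_n)\in\mathbb S\times\mathcal G$ with $\|\theta_n-\theta\|=o(h)$ and $g_n\to g$ uniformly on $[-1,1]$. The coefficients are *estimable at rate $\rho_n$* if some estimator satisfies $\min_\pm\|\hat\theta\pm\theta_n\|=O_p(\rho_n)$ under every local sequence.

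The constant sequence is local. By the Arzelà–Ascoli theorem, every local sequence also has $g_n'\to g'$ uniformly on $[-1,1]$.

### 2.2 The estimator

**Step 1.** Let $n_0=\lfloor n/\log n\rfloor$. Identify each pair $(\vartheta,\gamma)\in\mathbb S\times\mathcal G$ with the function $x\mapsto\gamma(\vartheta^\top x)$. Let $\mathcal F_n$ be a smallest set of pairs that approximates every such function within $n_0^{-2/5}$, uniformly on the unit ball.

Let $B$ be the smallest odd integer not below $16\log|\mathcal F_n|$. From the first $n_0$ observations form $B$ disjoint blocks of size $\lfloor n_0/B\rfloor$. Write $\operatorname{Med}(f_1,f_2)$ for the median of the block averages of $(Y-f_1(X))^2-(Y-f_2(X))^2$. The pilot estimator $(\tilde\theta,\tilde g)$ minimizes $\max_{f_2\in\mathcal F_n}\operatorname{Med}(f_1,f_2)$ over $f_1\in\mathcal F_n$. This is the median-of-means method of Lugosi and Mendelson (2020) and Lecué and Lerasle (2020).

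**Step 2.** Use the remaining observations, and write $\mathbb E_n$ for their average. Put

$$
\tilde T_i=\tilde\theta^\top X_i,\qquad W_i=\tilde g'(\tilde T_i)(X_i-\tilde\theta\tilde T_i).
$$

Sort the observations by $\tilde T_i$ into the cells $J_l=[lh,(l+1)h)$, $l\in\mathbb Z$. Let $U(v)=(1,v,\dots,v^{p-1})^\top$, and let $G_l$ be the average of $U(\tilde T_i/h-l)U(\tilde T_i/h-l)^\top$ within cell $l$. A nonempty cell is *retained* if

$$
G_l\succeq\tfrac12\int_0^1U(v)U(v)^\top dv. \tag{2}
$$

In each retained cell, let $R_i$ be the least squares residual of $W_i$ on $U(\tilde T_i/h-l)$. In the other cells set $R_i=0$. With $\hat I=\mathbb E_n[RR^\top]$, define

$$
\hat\beta=\hat I^+\mathbb E_n[RY],\qquad
\hat\theta=\frac{\tilde\theta+\hat\beta}{\|\tilde\theta+\hat\beta\|},\qquad
\hat V=\hat I^+\mathbb E_n\big[RR^\top(Y-\tilde g(\tilde T))^2\big]\hat I^+ .
$$

The model determines $\theta$ only up to sign. In limit statements we choose the sign of $\hat\theta$ so that $\hat\theta^\top\theta\ge0$.

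### 2.3 The probability measures

A *flat* is an affine subspace.

**Definition 2.** For $1\le k\le q-1$, $\mathcal C_k$ is the class of finite, compactly supported Borel measures on $\mathbb R^q$ that vanish on every affine hyperplane and on every Borel set of Hausdorff dimension at most $k$.

A probability measure is *Ahlfors $s$-regular* if balls of radius $r\le1$ centered in its support have mass between $cr^s$ and $Cr^s$. The class $\mathcal C_1$ contains the following bounded distributions.

- Ahlfors $s$-regular distributions with $s>1$ that vanish on hyperplanes.
- Distributions with independent components such that $P(|X^j-x|\le r)\le Cr^{s_j}$, where all $s_j>0$ and $\sum_js_j>1$. Two middle-third Cantor variables give $\sum_js_j\approx1.26$.
- Factor structures $X=\Phi(F)$, where $F$ has a density on a connected open set and $\Phi$ is real analytic, has rank at least two somewhere, and has an image that lies in no hyperplane.

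## 3 Asymptotic normality of the index estimator

The first theorem places no restriction on $P_X$ beyond bounded support.

**Theorem 1.** *For every $P_X$ there is a set $\mathbb S_0\subset\mathbb S$ with $\omega(\mathbb S_0)=1$, containing every $\theta$ for which $\theta^\top X$ has a density, such that the following holds.*

*(a) If $\theta\in\mathbb S_0$ and $(\theta,g)$ is nondegenerate, then under every local sequence*

$$
\sqrt n(\hat\theta-\theta_n)\to_dN(0,V),\qquad\hat V\to_pV. \tag{3}
$$

*With Gaussian errors, $V=\sigma^2I^+$ is the semiparametric efficiency bound.*

*(b) For any $\theta\in\mathbb S$, if $I$ has rank below $q-1$ and the errors are Gaussian, the coefficients are not estimable at rate $n^{-1/2}$.*

**Remarks.**

1. The distribution of the index may have atoms and a singular continuous part. The function $E(X|T)$ need only be measurable. Step 2 achieves this by undersmoothing, as Donald and Newey (1994) do in the partially linear model.

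2. For $\theta\in\mathbb S_0$ the singular part of the index distribution carries no information (Lemma A.1). This is why the trimming in (2) costs nothing in the limit.

3. The pilot in Step 1 was chosen for a short proof under weak moment conditions, and it is not computationally practical. Any pilot in $\mathbb S\times\mathcal G$ that uses the first $n_0$ observations and satisfies the conclusion of Lemma B.2 can replace it.

## 4 Dimension and the rate of convergence

### 4.1 Dimension above one

Information about $\theta$ comes from variation in $X$ at a fixed value of the index. Full rank requires such variation in all $q-1$ directions. The next theorem provides it even when the dimension of $P_X$ is barely above one and $q$ is large.

**Theorem 2.** *Let $P_X\in\mathcal C_k$. For Lebesgue almost every $q\times k$ matrix $\Theta$, the vector $\Theta^\top X$ has a density, and almost surely the conditional distribution of $X$ given $\Theta^\top X$ vanishes on all flats of dimension $q-k-1$.*

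With $k=1$ this gives both conditions of Theorem 1(a).

**Theorem 3.** *Let $P_X=\alpha P_0+(1-\alpha)P_1$, where $\alpha>0$, $P_0\in\mathcal C_1$ and $P_1$ is arbitrary. For almost every $\theta$, every link with $P_0\{x:g'(\theta^\top x)\ne0\}>0$ gives a nondegenerate pair $(\theta,g)$, and (3) holds.*

**Remarks.**

1. The exceptional set of $\theta$ does not depend on the link. It cannot be removed in general. If $X$ lies on the graph of a function of $\theta^\top X$ then $I=0$, and graphs can carry measures in $\mathcal C_1$.

2. Theorem 2 also gives the rank condition for models with $k$ indices, such as those of Donkers and Schafgans (2008). Let $P_X\in\mathcal C_k$, let $\Theta$ be as in the theorem, and let $E[\nabla g\nabla g^\top]$ be nonsingular. Zero information in a direction $\Delta$ with $\Theta^\top\Delta=0$ means that $(\Delta\nabla g)^\top X$ is constant given $\Theta^\top X$. The theorem then forces $\Delta\nabla g=0$ a.s., so $\Delta=0$. We do not treat global identification or estimation for $k\ge2$.

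### 4.2 Dimension below one

**Theorem 4.**

*(a) If $P_X$ is carried by a set of zero one-dimensional Hausdorff measure, then for almost every $\theta$ we have $I=0$ for all links.*

*(b) Let the errors be Gaussian and let $0\le s<1$. Suppose that for all $t\in(0,1]$ the support of $P_X$ can be covered by $Ct^{-s}$ balls of radius $t$. Then for almost every $\theta$ and every link, the coefficients are not estimable at any rate $\rho_n=o(n^{-p/(2p+1-s)})$.*

*(c) For each $s\in[1/2,1)$ there are an Ahlfors $s$-regular distribution in $\mathbb R^2$ and an open arc of $\mathbb S$ with the following property. For every $\theta$ in the arc and every link with $g'>0$ on $[-1,1]$, the coefficients are estimable at rate $n^{-p/(2p+1-s)}$.*

**Remarks.**

1. The regressors in (c) are a treatment dummy and one fractal variable. For $p=2$ the optimal rate is $n^{-2/(5-s)}$, and the exponent tends to $1/2$ as $s\uparrow1$. We do not claim that (b) is sharp for $s<1/2$, or for every distribution.

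2. At dimension exactly one both outcomes occur. If $X$ is uniform on a circle in $\mathbb R^2$ and $g'>0$, then $I$ has full rank. If $X=(F,F^2)/2$ with $F$ uniform on $[0,1]$, then $I=0$ for every $\theta$ with positive entries.

## 5 Discretized regressors

We now let $P_n$ depend on $n$. A statement holds *for most $\theta$* if every subsequence of sample sizes has a further subsequence along which it holds for almost every $\theta$. This is the usual description of convergence in measure.

Let $X_n,X_n^*$ be independent draws from $P_n$. The following condition limits the probability that two draws are close:

$$
\lim_{r\to0}\limsup_{n\to\infty}E\left[\frac{1\{\|X_n-X_n^*\|<r\}}{\max(\|X_n-X_n^*\|,h)}\right]=0. \tag{4}
$$

**Theorem 5.**

*(a) Suppose that $P_n$ converges weakly to $P_X$ and (4) holds. Then for most $\theta$, (3) holds for every link such that $(\theta,g)$ is nondegenerate under $P_X$, and under every local sequence. The matrix $V$ is computed under $P_X$.*

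*(b) Suppose that $P_n$ is supported on $N_n=o(n^{1/(2p)})$ points and the errors are Gaussian. Then for most $\theta$ and every link, the coefficients are not estimable at rate $n^{-1/2}$.*

**Corollary 1.** *Let $P_X$ be Ahlfors $s$-regular with $s>1$ and vanish on hyperplanes. Obtain $P_n$ by rounding each coordinate toward zero to a multiple of $d_n\to0$, and let $N_n$ be the number of support points of $P_n$.*

*If $N_n/n^{1/(2p)}\to\infty$, then for most $\theta$, (3) holds for every link with $P_X\{x:g'(\theta^\top x)\ne0\}>0$. If $N_n/n^{1/(2p)}\to0$ and the errors are Gaussian, then for most $\theta$ root-$n$ estimation is impossible.*

**Remarks.**

1. Model (1) is assumed to hold for the regressors as observed, so rounding is not treated as measurement error.

2. The threshold does not depend on $q$ or $s$. Above it, Wald regions based on $\hat\theta$ and $\hat V$ have coverage that converges in $\omega$-measure to the nominal level. This holds although $\theta$ need not be identified at any fixed $n$.

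## Appendix A. General results on measures

We repeatedly use the bound

$$
\omega\{\theta:|\theta^\top z|\le\delta\}\le C\delta/\|z\|. \tag{A.1}
$$

For differentiation of measures and for sections see Mattila (1995, Chapters 2 and 10).

### A.1 The singular part of the index

Given $\theta$, choose a Borel set $A\subset\mathbb R$ whose complement is Lebesgue null and carries the singular part of the distribution of $T$. Let $f$ be the density of the absolutely continuous part.

The next lemma is a variant of the almost sure injectivity theorems of Barański et al. (2020) and Tasso (2025).

**Lemma A.1.** *For every $P_X$ and almost every $\theta$, $X=E(X|T)$ a.s. on $\{T\notin A\}$.*

**Proof.** Let $D$ be a closed ball with rational center and radius, and let $x\notin D$. By (A.1) and Fatou's lemma,

$$
\liminf_{\delta\to0}\delta^{-1}P(X\in D,\ |T-\theta^\top x|\le\delta)<\infty
$$

for almost every $\theta$. By Fubini's theorem, for almost every $\theta$ this holds for $P_X$-almost every $x$ and all such $D$.

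At almost every $t$ with respect to the singular part, we have $\delta^{-1}P(|T-t|\le\delta)\to\infty$. At almost every such $t$ we also have $P(X\in D\mid|T-t|\le\delta)\to P(X\in D|T=t)$ for all $D$.

Hence, for $P_X$-almost every $x$ with $\theta^\top x\notin A$, the conditional distribution given $T=\theta^\top x$ vanishes on every rational ball that misses $x$. It is therefore the point mass at $x$. ∎

### A.2 Radial projections and sections

An $r$-tube is the $r$-neighborhood of a line. For a set of pairs $H$ write $H_x=\{y:(x,y)\in H\}$. We use the following case of Theorem 1.13 in Ren (2023).

**Theorem A (Ren).** *Let $k$ be an integer with $1\le k\le q-2$, and let $k<s'<s\le k+1$. Let $\nu_1,\nu_2$ be finite measures on $\mathbb R^q$ with disjoint compact supports. Suppose that both satisfy $\nu_j(B(x,r))\le Cr^s$ for all $x,r$ and vanish on all flats of dimension $k+1$. Then for each $\varepsilon>0$ there are $C_\varepsilon<\infty$ and a set $H$ with $(\nu_1\times\nu_2)(H)\le\varepsilon$ such that*

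$$
\nu_2(\mathcal T\setminus H_x)\le C_\varepsilon r^{s'}
$$

*for every $x$ in the support of $\nu_1$, every $r>0$, and every $r$-tube $\mathcal T$ through $x$.*

Ren's statement allows mass on flats. It removes in addition the pairs lying in an $r_0$-neighborhood of a $(k+1)$-flat whose mass exceeds a given threshold. By compactness, our hypothesis leaves no such neighborhood when $r_0$ is small. See also Bright et al. (2025, Theorem 4.4).

Let $\mu\in\mathcal C_k$. Its lower local dimension exceeds $k$ almost everywhere (Falconer, 1997, Chapter 10). With $B(x,r)$ the open ball, the closed increasing sets

$$
E_m=\{x:\mu(B(x,r))\le mr^{k+1/m}\text{ for all }r\le1\} \tag{A.2}
$$

therefore exhaust $\mu$.

**Lemma A.2.** *Let $q\ge k+2$ and $\mu\in\mathcal C_k$. For $\mu$-almost every $x$, the image of $\mu$ under $y\mapsto(y-x)/\|y-x\|$ vanishes on all Borel sets of Hausdorff dimension at most $k$.*

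**Proof.** Fix $m$ and two closed rational balls $D_1,D_2$ whose distance exceeds their diameters. Apply Theorem A to $\nu_j=\mu|_{E_m\cap D_j}$ with $s=k+1/m$, along a sequence $\varepsilon\to0$.

By Fatou's lemma, $\liminf_\varepsilon\nu_2(H_x)=0$ for $\nu_1$-almost every $x$. The radial image of $\nu_2$ restricted to the complement of $H_x$ gives mass $O(r^{s'})$ to balls of radius $r$. Since $s'>k$, it vanishes on sets of dimension at most $k$. Letting $\varepsilon\to0$ gives the same conclusion for the radial image of $\nu_2$.

There are countably many triples $(m,D_1,D_2)$. For $\mu$-almost every $x$, the sets $E_m\cap D_2$ from triples with $x\in E_m\cap D_1$ cover $\mu$-almost all of $\mathbb R^q$. ∎

For a $q\times k$ matrix $\Theta$ and $t\in\mathbb R^k$, define the *section* of $\mu$ as the weak limit

$$
\mu^{\Theta,t}=\lim_{\delta\to0}(2\delta)^{-k}\mu|_{\{y:\|\Theta^\top y-t\|_\infty\le\delta\}}.
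$$

For each $\Theta$ it exists for Lebesgue almost every $t$, and it is carried by $\{y:\Theta^\top y=t\}$. If the image of $\mu$ under $\Theta^\top$ is absolutely continuous, then $\mu=\int\mu^{\Theta,t}dt$, and the normalized sections are the conditional distributions.

The section is a Borel function of $(\Theta,t)$. Among measures on a fixed ball, the largest mass of a flat of given dimension is upper semicontinuous in the measure. The largest mass of such a flat through $x$ is jointly upper semicontinuous in the measure and $x$. Hence the sets to which we apply Fubini's theorem below are Borel.

**Proof of Theorem 2.** Fix $k$. We show by induction on $q\ge k+1$ that, for each $\mu\in\mathcal C_k$ and almost every $(\Theta,t)$, the section $\mu^{\Theta,t}$ vanishes on all flats of dimension $q-k-1$.

*Step 1: absolute continuity and absence of atoms.* This step is the classical argument of Marstrand and Mattila. Let $\Gamma$ be the standard Gaussian measure on matrices. Then $\Gamma\{\|\Theta^\top z\|_\infty\le\delta\}\le(\delta/\|z\|)^k$, so Fatou's lemma gives

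$$
\int\liminf_{\delta\to0}\delta^{-k}\mu\{y\in B(x,r):\|\Theta^\top(y-x)\|_\infty\le\delta\}\,d\Gamma
\le\int_{B(x,r)}\frac{d\mu(y)}{\|y-x\|^k}.
$$

By (A.2), for $\mu$-almost every $x$ the right side is finite and tends to zero with $r$.

Take $r=\infty$. For almost every $\Theta$, the image of $\mu$ has finite lower density almost everywhere with respect to itself, and so it is absolutely continuous.

Now let $r\to0$. For $\mu$-almost every $x$ and almost every $\Theta$, the section $\mu^{\Theta,\Theta^\top x}$, if it exists, has no atom at $x$.

*Step 2: flats through $x$.* We claim that for $\mu$-almost every $x$ and almost every $\Theta$ this section, if it exists, vanishes on all flats of dimension $q-k-1$ through $x$. For $q=k+1$ this is Step 1.

Let $q\ge k+2$, and fix $x$ satisfying the conclusions of Step 1 and Lemma A.2. For a coordinate $j$ and a rational $\varepsilon>0$, define

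$$
O=\{y:|y^j-x^j|>\varepsilon\},\qquad
\pi(y)=\frac{(y-x)^{-j}}{y^j-x^j}\in\mathbb R^{q-1},
$$

where the superscript $-j$ deletes coordinate $j$.

Let $\nu$ be the image of $\mu|_O$ under $\pi$. It has compact support. It vanishes on hyperplanes, because their preimages lie in hyperplanes. It vanishes on sets of dimension at most $k$ by Lemma A.2, because $\pi$ is the radial projection followed by a smooth chart on each of two open hemispheres. Thus $\nu$ belongs to the class $\mathcal C_k$ in $\mathbb R^{q-1}$.

Let $\Theta_j\in\mathbb R^k$ be row $j$ of $\Theta$, and let $\Theta_{-j}$ consist of the other rows. Then

$$
\Theta^\top(y-x)=(y^j-x^j)\{\Theta_{-j}^\top\pi(y)+\Theta_j\}.
$$

So for $y\in O$, the inequality $\|\Theta^\top(y-x)\|_\infty\le\delta$ implies $\|\Theta_{-j}^\top\pi(y)+\Theta_j\|_\infty\le\delta/\varepsilon$.

For continuous $\varphi\ge0$, the function $1_O\cdot(\varphi\circ\pi)$ is lower semicontinuous. Letting $\delta\to0$ therefore gives

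$$
\int_O\varphi\circ\pi\,d\mu^{\Theta,\Theta^\top x}\le\varepsilon^{-k}\int\varphi\,d\nu^{\Theta_{-j},-\Theta_j} \tag{A.3}
$$

whenever both sections exist.

The measure $\nu$ does not depend on $\Theta$, and $\Theta\mapsto(\Theta_{-j},-\Theta_j)$ preserves Lebesgue measure. By the induction hypothesis, for almost every $\Theta$ the section on the right of (A.3) exists and vanishes on all flats of dimension $q-k-2$.

The map $\pi$ sends any flat $F$ of dimension $q-k-1$ through $x$ into a flat of dimension $q-k-2$. Hence $\mu^{\Theta,\Theta^\top x}(F\cap O)=0$ for all such $F$ at once. The countably many sets $O$ cover $\mathbb R^q\setminus\{x\}$, and Step 1 deals with $\{x\}$. This proves the claim.

*Step 3: all flats.* Apply Fubini's theorem and the identity $\mu=\int\mu^{\Theta,t}dt$. For almost every $(\Theta,t)$, $\mu^{\Theta,t}$-almost every point lies on no flat of dimension $q-k-1$ with positive $\mu^{\Theta,t}$-mass. A flat of positive mass would contradict this. ∎

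### A.3 A coupling for discretized regressors

We say that $(P_n,P_X)$ satisfies *condition (C)* at $\theta$ if, for each $n$, there is a joint distribution of $X\sim P_n$ and $X^\circ\sim P_X$ such that

$$
\|X-X^\circ\|\to_p0,\qquad\theta^\top(X-X^\circ)=o_p(h). \tag{C}
$$

If $P_n=P_X$, this holds with $X^\circ=X$.

**Lemma A.3.** *Under the hypotheses of Theorem 5(a), condition (C) holds for most $\theta$.*

**Proof.** Let $K_r(z)=1\{\|z\|<r\}/\max(\|z\|,h)$. Apply weak convergence and lower semicontinuity with a fixed positive number in place of $h$, and then let that number tend to zero. Condition (4) then gives $\iint\|x-y\|^{-1}dP_XdP_X<\infty$.

For any probability measures $P,Q$ we have

$$
(P\times Q)(\|x-y\|<r)\le C\{(P\times P)(\|x-y\|<r)+(Q\times Q)(\|x-y\|<r)\}.
$$

To see this, partition $\mathbb R^q$ into cubes of diameter $r/2$ and use $2ab\le a^2+b^2$. The kernel $K_r$ is a positive mixture of indicators of balls. Therefore

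$$
\lim_{r\to0}\limsup_n\iint K_r(x-y)\,d(P_n+P_X)\,d(P_n+P_X)=0. \tag{A.4}
$$

Fix $m$ and put $a=h/m$. Cover the unit ball by finitely many disjoint $P_X$-continuity sets $D$ of diameter at most $1/m$. For each $D$ define

$$
\nu_n=(P_n-P_X)|_D,\qquad F_{n,D}(\theta,t)=(2a)^{-1}\nu_n\{x:|\theta^\top x-t|\le a\}.
$$

Then

$$
\iint F_{n,D}^2\,dt\,d\omega=\iint\kappa_a(x-y)\,d\nu_n\,d\nu_n,\qquad
\kappa_a(z)=\int\frac{(2a-|\theta^\top z|)_+}{(2a)^2}\,d\omega .
$$

By (A.1), $\kappa_a(z)\le C_m/\max(\|z\|,h)$. Away from zero, $\kappa_a(z)$ converges uniformly to a constant multiple of $1/\|z\|$.

Split the double integral with a continuous cutoff near the diagonal. The near part is controlled by (A.4). The far part tends to zero by weak convergence. Since $F_{n,D}$ has bounded support, $\tau_{n,m}(\theta)=\sum_D\int|F_{n,D}|\,dt$ tends to zero in $L^2(\omega)$.

Every subsequence thus has a further subsequence along which, for almost every $\theta$, $\tau_{n,m}(\theta)\to0$ for all $m$.

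Consider the pair formed by the set $D$ containing the regressor and by the index plus independent uniform noise on $[-a,a]$. The $L^1$ distance between its distributions under $P_n$ and $P_X$ is $\tau_{n,m}(\theta)$. Couple these pairs maximally, and draw $X$ and $X^\circ$ from their conditional distributions. Outside an event of probability at most $\tau_{n,m}(\theta)$,

$$
\|X-X^\circ\|\le1/m,\qquad|\theta^\top(X-X^\circ)|\le2h/m.
$$

Letting $m\to\infty$ slowly with $n$ gives (C). ∎

## Appendix B. Proofs of the statistical results

### B.1 Preliminaries

Sections B.1 and B.2 use the following conditions.

**Conditions (N).** The pair $(\theta,g)$ is nondegenerate under $P_X$. The conclusion of Lemma A.1 and condition (C) hold at $\theta$. The data are generated by a local sequence $(\theta_n,g_n)$.

Attach to each $X_i$ a coupled $X_i^\circ$, conditionally independent of $u_i$ given $X_i$. From now on $T=\theta^\top X^\circ$, and $\psi$ is evaluated at $X^\circ$. Thus $\psi$ is bounded, $E(\psi|T)=0$, and $\psi=0$ on $\{T\notin A\}$. Put $\varphi_j(v)=v^j1\{0\le v<1\}$.

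**Lemma B.1.** *Let $(\tilde T_i,X_i^\circ)$ be i.i.d. for each $n$, with $|\tilde T|\le1$ and $\tilde T-T=o_p(h)$. Let $Z$ be a fixed bounded function of $X^\circ$ that vanishes on $\{T\notin A\}$.*

*(a) If the functions $w_n$ on $[-1,1]$ are uniformly bounded and have total variation $O(1/h)$, then $E|Z\{w_n(\tilde T)-w_n(T)\}|\to0$.*

*(b) For each $j\ge0$,*

$$
\sum_l\left|\mathbb E_n[Z\varphi_j(\tilde T/h-l)]-\frac{E[Z1\{T\in J_l\}]}{j+1}\right|\to_p0 .
$$

**Proof.** (a) Fix $\varepsilon>0$. The variation of $w_n$ on $[t-\varepsilon h,t+\varepsilon h]$ has Lebesgue integral in $t$ at most $C\varepsilon$. So for every $M$ the expectation is at most

$$
CP(|\tilde T-T|>\varepsilon h)+CM\varepsilon+C\int_{\{f>M\}}f.
$$

Let $n\to\infty$, then $\varepsilon\to0$, then $M\to\infty$.

(b) The sum $\sum_l|\varphi_j(\tilde T/h-l)-\varphi_j(T/h-l)|$ is at most $2$. It is at most $j\varepsilon$ unless $|\tilde T-T|>\varepsilon h$ or $T$ is within $\varepsilon h$ of $h\mathbb Z$. The latter values of $T$ form a set of Lebesgue measure at most $C\varepsilon$. As in (a), we may therefore replace $\tilde T$ by $T$.

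Replacing $\mathbb E_n$ by $E$ then has expected cost at most

$$
C\sum_l\sqrt{P(T\in J_l)/n}\le C(nh)^{-1/2}\to0.
$$

What remains is

$$
\sum_l\Big|\int_{J_l}f_Z(t)\Big\{(t/h-l)^j-\frac1{j+1}\Big\}dt\Big|,\qquad f_Z(t)=f(t)E(Z|T=t).
$$

This expression is a seminorm in $f_Z$ bounded by the $L^1$ norm. It tends to zero for continuous functions with compact support, and hence for every $f_Z\in L^1$. ∎

**Lemma B.2.** *Under (N), with probability tending to one,*

$$
\|\tilde g(\tilde\theta^\top\cdot)-g_n(\theta_n^\top\cdot)\|_{L^2(P_n)}+\min_\pm\|\tilde\theta\pm\theta_n\|\le\varepsilon_n:=Cn_0^{-2/5}.
$$

**Proof.** Write $\|\cdot\|_2$ for the norm of $L^2(P_n)$, and put $m_n(x)=g_n(\theta_n^\top x)$ and $e=n_0^{-2/5}$.

*The regression function.* The entropy bound for smooth functions (van der Vaart and Wellner, 1996, Theorem 2.7.1) gives $\log|\mathcal F_n|\le Ce^{-1/2}$. Hence $B/n_0\le Ce^2$. Choose $f_*\in\mathcal F_n$ uniformly within $e$ of $m_n$.

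For $f_1\in\mathcal F_n$, each block average in $\operatorname{Med}(f_1,f_*)$ has mean $\|f_1-m_n\|_2^2-\|f_*-m_n\|_2^2$ and variance at most $Ce^2\|f_1-f_*\|_2^2$. By Chebyshev's inequality it is within $Ce\|f_1-f_*\|_2$ of its mean with probability at least $3/4$. By Hoeffding's inequality the median fails to be so with probability at most $\exp(-B/8)$.

Since $|\mathcal F_n|\exp(-B/8)\to0$, with probability tending to one

$$
\operatorname{Med}(f_1,f_*)\ge\tfrac12\|f_1-m_n\|_2^2-Ce^2\quad\text{for all }f_1\in\mathcal F_n.
$$

By antisymmetry, the criterion at $f_*$ is at most $Ce^2$. The same is then true of the criterion at the pilot. The last display shows that the pilot is within $Ce$ of $m_n$.

*The coefficients.* Since $h^p=n^{-1/2}\le e$, it suffices to show that for large $n$ and all $(\vartheta,\gamma)\in\mathbb S\times\mathcal G$,

$$
\min_\pm\|\vartheta\pm\theta_n\|\le C\{\|\gamma(\vartheta^\top\cdot)-m_n\|_2+h^p\}. \tag{B.1}
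$$

Suppose that this fails. Along a subsequence there are then $(\vartheta_n,\gamma_n)$ with $\vartheta_n^\top\theta_n\ge0$ for which the term in braces is $o(\delta_n)$, where $\delta_n=\|\vartheta_n-\theta_n\|$.

By compactness we may assume that $\vartheta_n\to\vartheta$, that $\gamma_n\to\gamma\in\mathcal G$ in $C^1[-1,1]$, and that $(\vartheta_n-\theta_n)/\delta_n\to\eta$. In the limit $\gamma(\vartheta^\top X^\circ)=g(T)$ a.s. Identification gives $\vartheta=\theta$. Hence $\delta_n\to0$, and $\eta$ is a unit vector orthogonal to $\theta$. Also $\gamma=g$ almost everywhere on $\{f>0\}$, so $\gamma'(T)=g'(T)$ a.s. on $\{T\in A\}$.

With $T_n=\theta_n^\top X$ we have

$$
\gamma_n(\vartheta_n^\top X)-m_n(X)=(\gamma_n-g_n)(T_n)+\gamma_n'(T_n)(\vartheta_n-\theta_n)^\top X+O(\delta_n^2).
$$

On each cell, $\gamma_n-g_n$ is within $2Lh^p$ of a polynomial of degree below $p$. Divide by $\delta_n$. We obtain functions $w_n$, polynomial of degree below $p$ on each cell, such that $w_n(T_n)\to\gamma'(T)\eta^\top X^\circ$ in mean square.

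Truncate $w_n$ at $\pm L$. This preserves the convergence and makes the total variation $O(1/h)$. We have $T_n-T=o_p(h)$ and $E[\psi w_n(T)]=0$. Lemma B.1(a) therefore gives

$$
0=\lim E[\eta^\top\psi\,w_n(T_n)]=E[\eta^\top\psi\,g'(T)\eta^\top X^\circ]=\eta^\top I\eta .
$$

This contradicts the rank condition and proves (B.1). ∎

### B.2 The limit distribution

**Proposition B.1.** *Under (N), $\hat\theta-\theta_n=I^+\mathbb E_n[\psi u]+o_p(n^{-1/2})$, and (3) holds.*

**Proof.** The pilot is independent of the observations used in Step 2 of the estimator. It thus suffices to treat an arbitrary deterministic sequence of pilots that satisfies the bound in Lemma B.2. After reflecting the true parameters if necessary, $\|\tilde\theta-\theta_n\|\le\varepsilon_n$.

Since $h\ge n^{-1/4}$,

$$
\varepsilon_n=o(h),\qquad\varepsilon_n^2/h=o(n^{-1/2}),\qquad\tilde T-T=o_p(h).
$$

Let $\chi$ indicate that an observation lies in a retained cell. Let $\Pi$ be the cellwise least squares projection on polynomials of degree below $p$, and put $\|Z\|_n^2=\mathbb E_n\|Z\|^2$. Then $R=\chi(W-\Pi W)$. By (2), the $R_i$ are uniformly bounded.

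*Step 1: trimming loses no information.* Let $p_l=P(T\in J_l\cap A)$ and $S_{lj}=\mathbb E_n\varphi_j(\tilde T/h-l)$. Given $\varepsilon>0$, choose a compact set $F\subset A^c$ with $P(T\notin A\cup F)<\varepsilon$. Let $\mathcal L$ index the cells at distance more than $h$ from $F$. Since $F$ is compact and Lebesgue null, $\sum_{l\notin\mathcal L}p_l\to0$.

An observation with $T\notin A$ can fall in a cell of $\mathcal L$ only if $T\notin F$ or $|\tilde T-T|>h$. Lemma B.1(b) with $Z=1\{T\in A\}$ therefore gives

$$
\sum_{l\in\mathcal L}\sum_{j=0}^{2p-2}\Big|S_{lj}-\frac{p_l}{j+1}\Big|\le C\varepsilon+o_p(1).
$$

The entries of $G_l$ are the ratios $S_{lj}/S_{l0}$. Hence there is $c>0$ such that a cell is retained whenever its inner sum is below $cp_l$. As $\varepsilon$ is arbitrary, the sum of $p_l$ over the cells that are not retained is $o_p(1)$.

Lemma B.1(b) with $j=0$ now gives $\mathbb E_n[(1-\chi)1\{T\in A\}]\to_p0$. Thus $\|(1-\chi)\psi\|_n\to_p0$.

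*Step 2: the derivative of the pilot.* Put $r=g_n-\tilde g$. The bound in Lemma B.2 implies $\|r(\tilde T)\|_n=O_p(\varepsilon_n)$.

On $J_l$, the Taylor polynomial $r_l$ of $r$ of degree $p-1$ satisfies $|r-r_l|\le2Lh^p$ and $|r'-r_l'|\le2Lh^{p-1}$. In a retained cell, (2) and the equivalence of norms on polynomials show that the cell average of $r_l(\tilde T_i)^2$ is at least $ch^2\sup_{J_l}|r_l'|^2$. Therefore

$$
\|\chi r'(\tilde T)\|_n\le C\{\|r(\tilde T)\|_n+h^p\}/h=O_p(\varepsilon_n/h). \tag{B.2}
$$

*Step 3: the residuals approximate $\psi$.* Let $a(T)=g'(T)\{E(X^\circ|T)-\theta T\}$. By (B.2) and (C), $\|\chi(W-\psi-a(T))\|_n\to_p0$.

Approximate $a$ in mean square by a uniformly continuous function $a_0$. Then $a_0(T)$ is close in $\|\cdot\|_n$ to $a_0(h\lfloor\tilde T/h\rfloor)$, which is constant on cells. It follows that $\|a(T)-\Pi a(T)\|_n\to_p0$.

By (2) and the boundedness of $\psi$,

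$$
\|\chi\Pi\psi\|_n^2\le C\sum_l\sum_{j<p}\big\|\mathbb E_n[\psi\varphi_j(\tilde T/h-l)]\big\|.
$$

This tends to zero in probability by Lemma B.1(b), because $E(\psi|T)=0$. Together with Step 1, these facts give

$$
\|R-\psi\|_n\to_p0. \tag{B.3}
$$

Thus $\hat I\to_pI$. Since $\hat I\tilde\theta=0$ and $I$ has rank $q-1$, the range of $\hat I$ is $\tilde\theta^\perp$ with probability tending to one. Hence $\hat I^+\to_pI^+$.

*Step 4: the expansion.* Let $\beta$ be the projection of $\theta_n$ on $\tilde\theta^\perp$. Then $\|\beta\|\le\varepsilon_n$ and $\theta_n=\tilde\theta+\beta+O(\varepsilon_n^2)$, so

$$
Y=g_n(\tilde T)+W^\top\beta+r'(\tilde T)\beta^\top X+u+O(\varepsilon_n^2).
$$

Multiply by $R$ and average. The second term gives $\hat I\beta$. By (B.2), the third gives $O_p(\varepsilon_n^2/h)=o_p(n^{-1/2})$.

For the first term, write $g_n$ as its cellwise Taylor polynomial plus $h^pw_n$. The functions $w_n$ are uniformly bounded and have total variation $O(1/h)$. The residuals are orthogonal to the polynomial part. By (B.3) and Lemma B.1(a),

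$$
\mathbb E_n[Rg_n(\tilde T)]=h^p\,\mathbb E_n[Rw_n(\tilde T)]
=n^{-1/2}\{\mathbb E_n[\psi w_n(T)]+o_p(1)\}=o_p(n^{-1/2}).
$$

Finally, condition on all $X_i$ and $X_i^\circ$. Then $\sqrt n\,\mathbb E_n[(R-\psi)u]$ has mean zero and second moment at most $C\|R-\psi\|_n^2$. We conclude that $\hat\beta=\beta+I^+\mathbb E_n[\psi u]+o_p(n^{-1/2})$.

Since $\hat\beta\perp\tilde\theta$, normalization changes $\tilde\theta+\hat\beta$ by $O_p(\varepsilon_n^2)$. This proves the expansion. Lyapunov's theorem and the continuity of $\sigma^2(\cdot)$ give the normal limit.

The $R_i$ are bounded, $u^2$ is uniformly integrable, and $\|Y-\tilde g(\tilde T)-u\|_n\to_p0$. With (B.3), these facts give $\hat V\to_pV$. ∎

### B.3 Proofs of the positive results

**Proof of Theorem 1(a).** Let $\mathbb S_0$ be the set of $\theta$ at which the conclusion of Lemma A.1 holds, and apply Proposition B.1 with $X^\circ=X$.

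For efficiency, consider the submodels $\big((\theta+\tau\eta)/\|\theta+\tau\eta\|,\ g+\tau a\big)$, where $\eta\perp\theta$ and $a$ is smooth with compact support. With Gaussian errors their scores are $u\{g'(T)\eta^\top X+a(T)\}/\sigma^2$. The closed span of these scores contains the coordinates of $I^+\psi u$. The estimator is regular by (3), and it has this influence function. It is therefore efficient (van der Vaart, 1998, Section 25.3). ∎

**Proof of Theorem 3.** Take $\theta\in\mathbb S_0$ for which the conclusion of Theorem 2 holds for $P_0$ with $k=1$. Let $f_0$ be the density of the index under $P_0$. The set $F=\{t:f_0(t)>0,\ g'(t)\ne0\}$ has positive Lebesgue measure. For almost every $t\in F$, the section $P_0^{\theta,t}$ is nonzero and vanishes on all flats of dimension $q-2$.

Suppose that $\eta^\top I\eta=0$ for a unit vector $\eta\perp\theta$. Then $\eta^\top X$ is a.s. a function of $T$ on $\{g'(T)\ne0\}$. For almost every $t\in F$ the section is then carried by a flat of dimension $q-2$, a contradiction. So $I$ has full rank.

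Suppose next that $\gamma(\vartheta^\top X)=g(T)$ a.s. with $\vartheta\ne\pm\theta$. The critical values of $\gamma$ form a null set by Sard's theorem. The preimage of that set under $g$ meets $\{g'\ne0\}$ in a null set. Hence, for almost every $t\in F$, the equation $\gamma(v)=g(t)$ has finitely many solutions in $[-1,1]$.

For almost every such $t$ the section is carried by the finitely many flats $\{x:\theta^\top x=t,\ \vartheta^\top x=v\}$, each of dimension $q-2$. This is again a contradiction. So $\theta$ is identified, and Theorem 1(a) applies. ∎

**Proof of Theorem 5(a).** Combine Lemmas A.1 and A.3 with Proposition B.1. ∎

**Proof of Corollary 1.** Ahlfors regularity gives $N_n\asymp d_n^{-s}$ and $P_n(B(x,r))\le C(r+d_n)^s$. Distinct support points are at least $d_n$ apart. Separate the event $X_n=X_n^*$ and sum over dyadic distances. This bounds the expectation in (4) by

$$
C/(N_nh)+Cr^{s-1}.
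$$

So (4) holds when $N_nh\to\infty$, and the first claim follows from Theorems 3 and 5(a). The second claim is a case of Theorem 5(b), proved next. ∎

### B.4 Proofs of the lower bounds

With Gaussian errors, the Kullback–Leibler divergence between the samples under $(\theta_n,g_n)$ and $(\theta,g)$ is

$$
\mathrm{KL}_n=\frac n{2\sigma^2}E\{g_n(\theta_n^\top X)-g(\theta^\top X)\}^2 .
$$

Suppose that a local sequence has $\mathrm{KL}_n\to0$ and $\|\theta_n-\theta\|/\rho_n\to\infty$ along a subsequence. By Pinsker's inequality the two samples are then asymptotically indistinguishable. No estimator can have error $O_p(\rho_n)$ under both this sequence and the constant one.

**Proof of Theorem 1(b).** There is a unit vector $\eta\perp\theta$ with $g'(T)\eta^\top X=a(T)$ a.s., for a bounded measurable function $a$. Choose smooth, compactly supported $a_m$ with $E\{a_m(T)-a(T)\}^2\le m^{-4}$. Put

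$$
\tau=m/\sqrt n,\qquad\theta_n=\frac{\theta+\tau\eta}{\sqrt{1+\tau^2}},\qquad g_n=g-\tau a_m .
$$

For fixed $m$, the regression functions differ by $\tau\{a(T)-a_m(T)\}+O(\tau^2)$. Hence $\limsup_n\mathrm{KL}_n\le Cm^{-2}$. If $m\to\infty$ slowly enough with $n$, the sequence is local, $\mathrm{KL}_n\to0$ and $\sqrt n\|\theta_n-\theta\|\to\infty$. ∎

**Proof of Theorem 4(a).** Every projection of the carrying set is Lebesgue null. So $T\notin A$ a.s., and Lemma A.1 gives $\psi=0$. ∎

The other lower bounds absorb a change in $\theta$ into the link, by means of a smooth approximate inverse of the index.

**Lemma B.3.** *Let $t\in(0,1]$. Suppose that the support of $X$ has a subset $F$ of $N$ points such that every support point is within $t$ of $F$. There is a function $D_t\ge0$ on $\mathbb S$ with $\int D_t\,d\omega\le CtN$ and the following property.*

*For each $g$ with $\|g\|_{(p)}<L$ there is $c_0>0$, independent of $t$ and of the distribution of $X$, such that whenever $\vartheta,\theta\in\mathbb S$ and $\delta=\|\vartheta-\theta\|\le c_0t^p$, some $\gamma\in\mathcal G$ satisfies*

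$$
\|\gamma-g\|_\infty\le L\delta,\qquad E\{\gamma(\vartheta^\top X)-g(\theta^\top X)\}^2\le L^2\delta^2D_t(\theta).
$$

**Proof.** Define

$$
D_t(\theta)=E\sum_{y\in F}\|X-y\|^21\{|\theta^\top(X-y)|\le5t\}.
$$

The bound on its integral follows from (A.1).

For each integer $l$, choose $y_l\in F$ with $|\theta^\top y_l-lt|\le3t$. If there is no such point, set $y_l=0$. Let $\phi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_l\phi(v-l)=1$. Put

$$
a(v)=\sum_ly_l\,\phi(v/t-l),\qquad\gamma(v)=g\big(v+(\theta-\vartheta)^\top a(v)\big).
$$

We have $\|a\|\le1$ and $\|a^{(j)}\|\le Ct^{-j}$. The first bound gives $\|\gamma-g\|_\infty\le L\delta$. For $c_0\le1$, the chain rule gives $\|\gamma\|_{(p)}\le(1+Cc_0)\|g\|_{(p)}$, which is at most $L$ when $c_0$ is small.

Let $x$ be in the support, and suppose that $\phi(\vartheta^\top x/t-l)\ne0$. Since $\delta\le t$, we have $|\theta^\top x-lt|\le2t$. A point of $F$ within $t$ of $x$ is therefore eligible as $y_l$. So $y_l\in F$ and $|\theta^\top(x-y_l)|\le5t$.

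The vector $a(\vartheta^\top x)$ is an average of such points. Hence $E\|a(\vartheta^\top X)-X\|^2\le D_t(\theta)$. Finally,

$$
|\gamma(\vartheta^\top x)-g(\theta^\top x)|\le L\,|(\theta-\vartheta)^\top\{a(\vartheta^\top x)-x\}|,
$$

which gives the second assertion. ∎

**Proof of Theorem 4(b).** Take $t=n^{-1/(2p+1-s)}$ and $N\le Ct^{-s}$ in Lemma B.3. By Fatou's lemma, for almost every $\theta$ there is a subsequence along which $D_t(\theta)=O(t^{1-s})$.

Given $\rho_n=o(t^p)$, choose $\theta_n$ at distance $\delta_n=(\rho_nt^p)^{1/2}$ from $\theta$. The lemma supplies a local sequence. Along the subsequence,

$$
\mathrm{KL}_n=O(n\delta_n^2t^{1-s})=O(\delta_n^2/t^{2p})\to0,
$$

while $\delta_n/\rho_n\to\infty$. ∎

**Proof of Theorem 5(b).** In Lemma B.3 take $F$ to be the support of $P_n$ and $t=(nN_n)^{-1/(2p+1)}$. The hypothesis on $N_n$ is equivalent to $\sqrt n\,t^p\to\infty$.

Choose $\delta_n=o(t^p)$ with $\sqrt n\,\delta_n\to\infty$. The lemma supplies local sequences with $\|\theta_n-\theta\|=\delta_n$ and $\mathrm{KL}_n\le Cn\delta_n^2D_t(\theta)$. The $\omega$-integral of this bound is at most

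$$
Cn\delta_n^2tN_n=C\delta_n^2/t^{2p}\to0.
$$

So the bound tends to zero for most $\theta$. ∎

### B.5 Proof of Theorem 4(c)

*The distribution.* Write $\{\cdot\}$ for the fractional part, and define

$$
M_0=\{j\ge1:\{js\}<s\},\qquad M_1=\{j\ge1:\{js\}\ge1-s\}.
$$

Each set has $sm+O(1)$ elements up to $m$. Since $s\ge1/2$, together they contain all positive integers. Also $1\notin M_0$ and $1\in M_1$.

For $d=0,1$ let $\xi_d=\sum_{j\in M_d}e_{dj}2^{-j}$, with independent fair binary digits $e_{dj}$. Counting digits shows that the distribution of $\xi_d$ is Ahlfors $s$-regular. Denote its support by $K_d$.

Put $c_1=\sum_{j\in M_1}2^{-j}$ and write $-e_{1j}=(1-e_{1j})-1$. This shows that $\xi_0-\xi_1+c_1$ is the sum of a uniform variable on $[0,1]$ and an independent variable with values in $[0,1/2]$. So $\xi_0-\xi_1$ has density one on

$$
\Lambda=(1/2-c_1,\,1-c_1)\subset[-1/2,1/2].
$$

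Let $D$ be an independent fair dummy, and put $\xi=\xi_D$ and $X=(\xi,D)/2$. The distribution of $X$ is Ahlfors $s$-regular. The arc consists of the vectors $\theta=(1,b)/\sqrt{1+b^2}$ with $b\in\Lambda$.

Under a local sequence and for large $n$, the model becomes $Y=G(\xi+bD)+u$. Here $b\in\Lambda$, $\|G\|_{(p)}\le L$, and $G'\ge c>0$ on $[-2,2]$. We suppress the dependence of $b$ and $G$ on $n$. Put $t=n^{-1/(2p+1-s)}$.

*Local fits.* For $v$ within $t$ of $K_d$, fit a polynomial of degree below $p$ by least squares to the observations with $D=d$ and $|\xi-v|\le2t$. Let $\hat m_d(v)$ be its value at $v$.

The window has probability of order $t^s$. After rescaling it to $[-2,2]$, the conditional distribution gives mass at most $Cr^s$ to intervals of length $r$. Such distributions form a weakly compact family with no atoms. Their Gram matrices of monomials are therefore uniformly positive definite.

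The rescaled monomials, restricted to a window, have uniformly bounded variation. By the Dvoretzky–Kiefer–Wolfowitz inequality, their sample means are within $O_p(n^{-1/2})=o_p(t^s)$ of their expectations, uniformly in $v$.

So there is an event, depending only on the regressors and with probability tending to one, on which the following holds. Every $\hat m_d(v)$ is linear in the responses, with weights bounded by $C/(nt^s)$ whose absolute values sum to at most $C$. Its conditional mean is $G(v+bd)+O(t^p)$. Condition on regressors in this event.

*Matching the two groups.* For $a\in\Lambda$ define

$$
\mathcal V(a)=\{v\in t\mathbb Z:\operatorname{dist}(v,K_0)\le t,\ \operatorname{dist}(v-a,K_1)\le t\},
$$

$$
Q(a)=\frac1{|\mathcal V(a)|}\sum_{v\in\mathcal V(a)}\{\hat m_1(v-a)-\hat m_0(v)\}.
$$

If $|\xi_0-\xi_1-a|\le t/2$, the grid point nearest to $\xi_0$ belongs to $\mathcal V(a)$. This event has probability at least $t/2$, and each grid point accounts for at most $Ct^{2s}$ of it. Hence $|\mathcal V(a)|\ge ct^{1-2s}$.

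Each observation enters a bounded number of the windows. So the conditional variance of $Q(a)$ is at most

$$
\frac C{|\mathcal V(a)|\,nt^s}\le\frac C{nt^{1-s}}=Ct^{2p}.
$$

Its conditional mean is the average of $G(v+b-a)-G(v)$ over $\mathcal V(a)$, up to $O(t^p)$. If $|a-b|\ge Mt^p$ with $M$ large, this mean has the sign of $b-a$ and magnitude at least $c|b-a|$.

Apply Chebyshev's inequality at each such $a\in\Lambda\cap t^p\mathbb Z$. The probability that some $Q(a)$ fails to have the sign of $b-a$ is at most

$$
\sum_a\frac{Ct^{2p}}{(a-b)^2}\le\frac CM .
$$

Let $\hat b$ be the smallest $a\in\Lambda\cap t^p\mathbb Z$ with $Q(a)\le0$, or $\sup\Lambda$ if there is none. Then $|\hat b-b|\le(M+1)t^p$ with probability at least $1-C/M-o(1)$. Since $t^p=n^{-p/(2p+1-s)}$, the estimator $(1,\hat b)/\sqrt{1+\hat b^2}$ has the stated rate. ∎

## References

Barański, K., Y. Gutman, and A. Śpiewak (2020) "A probabilistic Takens theorem," *Nonlinearity*, **33**, 4940–4966.

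Bright, P., A. Ortiz, and D. Zakharov (2025) "A continuum Beck-type theorem for hyperplanes," arXiv:2510.10907.

Donald, S.G. and W.K. Newey (1994) "Series estimation of semilinear models," *Journal of Multivariate Analysis*, **50**, 30–40.

Donkers, B. and M. Schafgans (2008) "Specification and estimation of semiparametric multiple-index models," *Econometric Theory*, **24**, 1584–1606.

Falconer, K. (1997) *Techniques in Fractal Geometry*, Wiley.

Härdle, W., P. Hall, and H. Ichimura (1993) "Optimal smoothing in single-index models," *Annals of Statistics*, **21**, 157–178.

Horowitz, J.L. (2009) *Semiparametric and Nonparametric Methods in Econometrics*, Springer.

Hristache, M., A. Juditsky, and V. Spokoiny (2001) "Direct estimation of the index coefficient in a single-index model," *Annals of Statistics*, **29**, 595–623.

Ichimura, H. (1993) "Semiparametric least squares (SLS) and weighted SLS estimation of single-index models," *Journal of Econometrics*, **58**, 71–120.

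Khan, S., T. Komarova, and D. Nekipelov (2023) "Sharp and robust estimation of partially identified discrete response models," arXiv:2310.02414.

Kuchibhotla, A.K. and R.K. Patra (2020) "Efficient estimation in single index models through smoothing splines," *Bernoulli*, **26**, 1587–1618.

Kuchibhotla, A.K., R.K. Patra, and B. Sen (2023) "Semiparametric efficiency in convexity constrained single-index model," *Journal of the American Statistical Association*, **118**, 272–286.

Lecué, G. and M. Lerasle (2020) "Robust machine learning by median-of-means: Theory and practice," *Annals of Statistics*, **48**, 906–931.

Lugosi, G. and S. Mendelson (2020) "Risk minimization by median-of-means tournaments," *Journal of the European Mathematical Society*, **22**, 925–965.

Mattila, P. (1995) *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press.

Newey, W.K. and T.M. Stoker (1993) "Efficiency of weighted average derivative estimators and index models," *Econometrica*, **61**, 1199–1223.

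Orponen, T., P. Shmerkin, and H. Wang (2024) "Kaufman and Falconer estimates for radial projections and a continuum version of Beck's theorem," *Geometric and Functional Analysis*, **34**, 164–201.

Ren, K. (2023) "Discretized radial projections in $\mathbb R^d$," arXiv:2309.04097.

Schafgans, M. and V. Zinde-Walsh (2026) "Multivariate kernel regression in vector and product metric spaces," arXiv:2601.03750.

Tasso, E. (2025) "Besicovitch–Federer projection theorem for measures," arXiv:2511.12636.

van der Vaart, A.W. (1998) *Asymptotic Statistics*, Cambridge University Press.

van der Vaart, A.W. and J.A. Wellner (1996) *Weak Convergence and Empirical Processes*, Springer.
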